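\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title{Optimal Weights of the Taxicab Best-Worst Method: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The taxicab model of the best-worst method chooses criteria weights whose ratios have the least total absolute deviation from a decision-maker's comparisons. Ratandhara and Kumar solved this nonconvex problem analytically. They reduced it to a function of one variable, located the minima of that function, and described every optimal weight set. This article gives a short, self-contained proof of their result. A single inequality, obtained from the arithmetic-geometric mean inequality and two expansions of $pq-ab$, replaces six auxiliary propositions and theorems. Concavity then completes the argument. The proof applies to arbitrary positive comparison values. It also shows that the squared comparison values can be removed from the original list of candidate minimizers, which leaves at most $n-1$ candidates for $n$ criteria.
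\end{abstract}

\section{Introduction}
A choice among alternatives usually depends on several criteria of unequal importance. Weighting methods in Multi-Criteria Decision-Making (MCDM) turn judgments about that importance into numbers. The Analytic Hierarchy Process \cite{saaty} does so by comparing every pair of the $n$ criteria. The Best-Worst Method (BWM) of Rezaei \cite{rezaei15} uses only the $2n-3$ comparisons that involve the most or the least important criterion.

These comparisons seldom agree exactly with any set of weights, so the weights are fitted by minimizing a distance. Rezaei minimized the largest deviation of the weight ratios from the comparison values. Amiri and Emamat \cite{amiri} minimized the sum of the deviations, and their nonlinear model is known as the taxicab BWM. Ratandhara and Kumar \cite{RK} determined its optimal value and all its optimal weight sets, of which there may be one, several, or infinitely many. Their proof first finds the cheapest way to make three comparison values consistent, treating separately the possible signs of the three changes and the relative sizes of the values.

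Our aim is to prove the same result without this classification. We fix the best-to-worst ratio at the outset, after which each remaining criterion is governed by one inequality in two variables. The contributions are the following.
\begin{itemize}
\item We prove that inequality and its equality cases in a few lines (Proposition \ref{prop}).
\item We deduce the complete solution of the model, for all positive real comparison values and with a smaller candidate set (Theorem \ref{main}).
\item We read off explicit tests for non-uniqueness and recover the three-value results of \cite{RK} as a special case (Corollaries \ref{unique} and \ref{triple}).
\end{itemize}

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 states the results, illustrates them, and compares the two proofs. Section 5 concludes, and the Appendix contains the proofs.

\section{Literature Review}
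Table \ref{lit} lists the work on the BWM that bears most directly on this article.

\begin{table}[ht]
\centering
\caption{Models of the BWM and their analytical treatment}\label{lit}
\begin{tabular}{@{}p{5cm}p{9.6cm}@{}}
\toprule
Model / approach & Key contribution\\
\midrule
Nonlinear BWM \cite{rezaei15} & Introduced the method, with maximum deviation as the objective\\
Linear BWM \cite{rezaei16} & Studied multiple optima and proposed a linear model\\
Multiplicative BWM \cite{brunelli} & Used a multiplicative metric, which can be linearized\\
Goal programming BWM \cite{amiri} & Introduced the total deviation objective studied here\\
Analysis of the nonlinear BWM \cite{wu} & Derived closed-form solutions by optimally modifying the comparison values\\
Analysis of the multiplicative BWM \cite{RKmult} & Derived closed-form interval weights and consistency measures\\
Analysis of the taxicab BWM \cite{RK} & Found all optimal weight sets and carried out a consistency analysis\\
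\bottomrule
\end{tabular}
\end{table}

The closest work is \cite{RK}, and we know of no other proof of its solution. The function $f$ used below, the formula for the optimal solutions, and the plan of reducing to one variable are all taken from that paper. So is the idea of excluding interior minima by means of a decreasing derivative. The viewpoint of modifying the comparisons rather than the weights goes back to Wu et al.\ \cite{wu}. What we add is the direct proof of Proposition \ref{prop}, whose ingredients are textbook facts, and the observation that concavity persists across the squared comparison values. No result of the cited papers is assumed in the proofs.

\section{Basic Concepts and the Taxicab Best-Worst Method}
\subsection{Preliminaries}
Let $C=\{1,\ldots,n\}$ index the criteria. Let $B$ and $W$ be the best and the worst criterion, and put $D=C\setminus\{B,W\}$.

\begin{definition}[cf.\ \cite{rezaei15}]
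A Pairwise Comparison System (PCS) consists of nonnegative numbers $a_{BW}$ and $a_{Bi},a_{iW}$ for $i\in D$, together with $a_{BB}=a_{WW}=1$. It is \emph{consistent} if $a_{Bi}a_{iW}=a_{BW}$ for every $i\in D$.
\end{definition}

We write $A_B=(a_{Bj})_{j\in C}$ and $A_W=(a_{jW})_{j\in C}$. Throughout, a PCS with positive entries is given. In applications its entries usually lie in $\{1,\ldots,9\}$, but we do not assume this.

\subsection{Taxicab BWM}
The model minimizes the total deviation
\begin{equation}\label{td}
\mathrm{TD}(w)=\left|\frac{w_B}{w_W}-a_{BW}\right|+\sum_{i\in D}\left(\left|\frac{w_B}{w_i}-a_{Bi}\right|+\left|\frac{w_i}{w_W}-a_{iW}\right|\right)
\end{equation}
over all weight sets, that is, all nonnegative $w=(w_j)_{j\in C}$ with sum $1$ for which these ratios are defined. Its optimal value is denoted by $\epsilon^*$.

The companion problem of \cite{RK} minimizes
\begin{equation}\label{eta}
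\eta(\tilde a)=|\tilde a_{BW}-a_{BW}|+\sum_{i\in D}\bigl(|\tilde a_{Bi}-a_{Bi}|+|\tilde a_{iW}-a_{iW}|\bigr)
\end{equation}
over all consistent PCSs $\tilde a$. Its optimal value is denoted by $\eta^*$, and its minimizers are the \emph{optimally modified PCSs}.

\section{Analytical Framework}
\subsection{Calculation of optimal weights}
For $0<a\le b$ and $x\ge0$, define
\begin{equation}\label{fab}
f_{a,b}(x)=
\begin{cases}
\left|\dfrac{x}{b}-a\right| & \text{if } x\le b^2,\\[2mm]
2\sqrt{x}-a-b & \text{if } x\ge b^2.
\end{cases}
\end{equation}
Both expressions equal $b-a$ at $x=b^2$. The next proposition identifies $f_{a,b}(x)$ as the taxicab distance from $(a,b)$ to the curve $pq=x$, and it finds the nearest points.

\begin{proposition}\label{prop}
Let $0<a\le b$ and $p,q\ge0$. Put $x=pq$ and $t=\max\{b,\sqrt x\}$. Then
\[
|p-a|+|q-b|\ \ge\ f_{a,b}(x).
\]
Equality holds if and only if $q=t$, or both $a=b$ and $p=t$.
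\end{proposition}

For $i\in D$, let $a_i=\min\{a_{Bi},a_{iW}\}$ and $b_i=\max\{a_{Bi},a_{iW}\}$. Define
\[
f(x)=|x-a_{BW}|+\sum_{i\in D}f_{a_i,b_i}(x)\quad(x\ge0),
\qquad
Y=\{a_{BW}\}\cup\{a_ib_i:i\in D\}.
\]

\begin{theorem}\label{main}
Let $X=\{x_0<x_1<\cdots<x_m\}$ be any finite set of positive numbers containing $Y$, and let $\mu=\min_{x\in X}f(x)$.
\begin{enumerate}
\item The global minimum of $f$ is $\mu$. The set $X^*$ of global minimizers lies in $[\min Y,\max Y]$. It consists of the points of $X$ at which $f=\mu$ and the intervals $[x_{j-1},x_j]$ on which $f\equiv\mu$. In particular, $X^*\subseteq X$ if $f$ is nonconstant on every $[x_{j-1},x_j]$.

\item We have $\eta^*=\mu$. The optimally modified PCSs are exactly those obtained by choosing $\tilde a_{BW}=x\in X^*$ and setting, for each $i\in D$ and with $t_i=\max\{b_i,\sqrt x\}$,
\begin{equation}\label{pairs}
(\tilde a_{Bi},\tilde a_{iW})=
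\begin{cases}
(x/t_i,\ t_i) & \text{if } a_{Bi}<a_{iW},\\
(t_i,\ x/t_i) & \text{if } a_{Bi}>a_{iW},\\
\text{either of these pairs} & \text{if } a_{Bi}=a_{iW}.
\end{cases}
\end{equation}

\item We have $\epsilon^*=\mu$. The optimal weight sets correspond one-to-one to the optimally modified PCSs through
\begin{equation}\label{weights}
w_j=\frac{\tilde a_{jW}}{\sum_{k\in C}\tilde a_{kW}},\qquad j\in C.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{main} contains the solution in \cite[Section 4.1]{RK}. There the comparison values are at least $1$, so $X^*\subseteq[1,\infty)$ and it makes no difference that $f$ is considered only on $[1,\infty)$. The candidate set used there is
\[
X=Y\cup\{b_i^2: i\in D,\ b_i^2\le\max Y\},
\]
and with this choice part 1 gives \cite[Theorem 5]{RK}. Formula \eqref{pairs} is a compact form of the five-case formula of that paper. If both comparison values are below $\sqrt x$, both become $\sqrt x$. Otherwise the larger one is kept and the smaller one becomes $x/b_i$, with a free choice in case of a tie. Taking $X=Y$ shows that at most $n-1$ evaluations of $f$ determine $\epsilon^*$.
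\end{remark}

\subsection{Multiple optimal weight sets}
Let $k(x)$ be the number of $i\in D$ with $a_{Bi}=a_{iW}>\sqrt x$.

\begin{corollary}\label{unique}
\leavevmode
\begin{enumerate}
\item For each $x\in X^*$, exactly $2^{k(x)}$ optimal weight sets have $w_B/w_W=x$. The optimal weight set is unique if and only if the restriction of $f$ to $Y$ has a single minimizer $y$ and $k(y)=0$.
\item Let $r<s$ be consecutive points of $Y$, and let $L=\{i\in D:a_ib_i\le r\}$. Put $\sigma=1$ if $a_{BW}\le r$ and $\sigma=-1$ otherwise. Then $f$ is constant on $[r,s]$ if and only if
\[
b_i^2\ge s\ \text{ for all } i\in L
\qquad\text{and}\qquad
\sigma+\sum_{i\in L}\frac1{b_i}=\sum_{i\in D\setminus L}\frac1{b_i}.
\]
There are infinitely many optimal weight sets if and only if this happens for some such $r,s$ with $f(r)=\mu$.
\end{enumerate}
\end{corollary}

The optimal modification of three comparison values is the starting point of \cite[Theorems 2--4]{RK}. Here it follows from the case $n=3$.

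\begin{corollary}\label{triple}
Let $1\le a\le b$, $c\ge1$ and $t=\max\{b,\sqrt c\}$. Among real triples $(p,q,x)$ with $pq=x$, the sum $|p-a|+|q-b|+|x-c|$ has minimum $f_{a,b}(c)$. The minimizers are $(c/t,t,c)$ and, when $a=b$, also $(t,c/t,c)$.
\end{corollary}

\subsection{Numerical examples}
The data below are those of Examples 2, 3 and 5 in \cite{RK}, and they display the three sources of non-uniqueness. In each case $B=1$ and $W=5$.

\medskip\noindent\textbf{Example 1:} Let $A_B=(1,2,4,5,8)$ and $A_W=(8,3,4,2,1)$. On $Y=\{6,8,10,16\}$, the values of $f$ are $\frac{53}{10}$, $\frac{46}{15}$, $2\sqrt{10}-\frac32$ and $\frac{61}{5}$. Hence $\epsilon^*=\frac{46}{15}$ and $X^*=\{8\}$. Since $k(8)=1$, there are two optimal weight sets,
\[
\tfrac1{88}(40,15,20,8,5)\qquad\text{and}\qquad\tfrac1{78}(40,15,10,8,5).
\]

\noindent\textbf{Example 2:} Let $A_B=(1,1,1,2,4)$ and $A_W=(4,1,1,3,1)$. On $Y=\{1,4,6\}$, the values of $f$ are $\frac{14}3$, $\frac{14}3$ and $4\sqrt6-2$. The function is nonconstant on $[1,4]$, because $2\in L$ and $b_2^2<4$. Hence $X^*=\{1,4\}$, and the optimal weight sets are
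\[
\tfrac17(1,1,1,3,1)\qquad\text{and}\qquad\tfrac1{12}(4,2,2,3,1).
\]

\noindent\textbf{Example 3:} Let $A_B=(1,2,2,2,9)$ and $A_W=(9,3,3,3,1)$, so that $Y=\{6,9\}$. Here $L=D$, $\sigma=-1$ and every $b_i$ equals $3$, so $f$ is constant on $[6,9]$, with value $3$. The optimal weight sets are
\[
\tfrac1{x+10}(x,3,3,3,1),\qquad 6\le x\le9.
\]

\subsection{Comparison with the original proof}
Table \ref{cmp} matches the steps of the two proofs. The main saving comes from the identities \eqref{id} in the Appendix, which hold whatever the signs of $p-a$, $q-b$ and $pq-ab$. Moreover, since the best-to-worst ratio is fixed first, the three-variable problem is never needed for Theorem \ref{main}.

\begin{table}[ht]
\centering
\caption{Corresponding steps of the two proofs}\label{cmp}
\begin{tabular}{@{}p{4cm}p{5.6cm}p{4.6cm}@{}}
\toprule
Step & Proof in \cite{RK} & Present proof\\
\midrule
Lower bound on $\tilde a_{BW}$ & Proposition 1 (four cases) & Not needed beforehand\\
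Signs of the changes & Propositions 2 and 3 (eight sign patterns) & Not needed\\
Optimal pairs & Theorems 2, 3 and 4, each with subcases & Proposition \ref{prop}\\
Minimizers of $f$ & Theorem 5, splitting at products and squares & Concavity, splitting at products only\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and Future Directions}
The analytical solution of the taxicab BWM rests on two facts. For a fixed best-to-worst ratio $x$, the least deviation contributed by criterion $i$ is $f_{a_i,b_i}(x)$. This function is concave on each side of its zero. Together these facts give the optimal value, all optimal weight sets, and the conditions for uniqueness.

We have not revisited the consistency index or the thresholds of \cite{RK}, which are obtained there by mixed-integer programming and by simulation, respectively. It would be of interest to know whether the concavity used here leads to a closed formula for the consistency index.

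\section{Appendix}
\noindent\textbf{Proof of Proposition \ref{prop}:}

\smallskip\noindent
Write $d=|p-a|+|q-b|$. If $x\ge b^2$, the arithmetic-geometric mean inequality gives
\[
d\ \ge\ p+q-a-b\ \ge\ 2\sqrt x-a-b.
\]
Equality forces $p=q=\sqrt x=t$, and this pair does give equality because $\sqrt x\ge b\ge a$.

If $x<b^2$, then $t=b$, and $p<b$ or $q<b$. Expanding $pq-ab$ in two ways, we get
\begin{equation}\label{id}
\frac xb-a\ =\ (p-a)+\frac pb\,(q-b)\ =\ \frac qb\,(p-a)+\frac ab\,(q-b).
\end{equation}
If $p<b$, the first expansion gives $|x/b-a|\le d$, strictly unless $q=b$. If $q<b$, the second gives $|x/b-a|\le d$, strictly unless $p=a=b$. Conversely, if $q=b$ or $p=a=b$, then $d=|x/b-a|$ by substitution. \qed

\bigskip\noindent\textbf{Proof of Theorem \ref{main}:}

\smallskip\noindent
1. On $[0,ab]$, the function $f_{a,b}$ is affine and strictly decreasing. On $[ab,\infty)$, its derivative is $1/\max\{b,\sqrt x\}$, which is positive and nonincreasing, so it is strictly increasing and concave there. The function $|x-a_{BW}|$ has the same shape, with turning point $a_{BW}$. All these turning points lie in $Y\subseteq X$. Hence $f$ is strictly decreasing on $[0,\min Y]$, strictly increasing on $[\max Y,\infty)$, and concave on every $[x_{j-1},x_j]$. A concave function on a closed bounded interval attains its minimum at an endpoint, and it is constant if it also attains it at an interior point. This proves part 1.

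\smallskip\noindent
2. Let $\tilde a$ be a consistent PCS with $\tilde a_{BW}=x$. For each $i\in D$, apply Proposition \ref{prop} with $(a,b)=(a_i,b_i)$, taking $p$ and $q$ to be the modified values of the smaller and the larger comparison (in either order if they are equal). Summing gives
\[
\eta(\tilde a)\ \ge\ f(x)\ \ge\ \mu.
\]
The second inequality is an equality exactly when $x\in X^*$. The first is an equality exactly when \eqref{pairs} holds for every $i\in D$. Each pair in \eqref{pairs} has product $x$, so every such choice is a consistent PCS. This proves part 2.

\smallskip\noindent
3. The ratios of any weight set $w$ form a consistent PCS $\tilde a$ with $\eta(\tilde a)=\mathrm{TD}(w)$. Conversely, a consistent PCS with positive entries arises from exactly one weight set. Indeed, the equations $w_j/w_W=\tilde a_{jW}$ and $\sum_j w_j=1$ are equivalent to \eqref{weights}, and they imply $w_B/w_i=\tilde a_{BW}/\tilde a_{iW}=\tilde a_{Bi}$. The minimizers in part 2 have positive entries, so part 3 follows. \qed

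\bigskip\noindent\textbf{Proof of Corollary \ref{unique}:}

\smallskip\noindent
The two pairs in \eqref{pairs} differ exactly when $t_i^2\ne x$, that is, when $b_i>\sqrt x$. This gives the count $2^{k(x)}$. By Theorem \ref{main} with $X=Y$, the set $X^*$ is a single point exactly when $f$ has a single minimizer on $Y$. Part 1 follows.

For $r<x<s$, we have
\[
f'(x)=\sigma+\sum_{i\in L}\frac1{\max\{b_i,\sqrt x\}}-\sum_{i\in D\setminus L}\frac1{b_i}.
\]
Every term is nonincreasing in $x$. Hence $f'$ is constant exactly when every term is constant, which means $b_i^2\ge s$ for all $i\in L$. Setting this constant to zero gives the stated equation. Finally, there are infinitely many optimal weight sets exactly when $X^*$ is infinite, that is, when $f\equiv\mu$ on some such $[r,s]$. \qed

\bigskip\noindent\textbf{Proof of Corollary \ref{triple}:}

\smallskip\noindent
Replacing $p,q,x$ by their absolute values preserves the constraint, and it strictly lowers the sum if any of them is negative. We may therefore apply Theorem \ref{main} with $n=3$ and $f(x)=|x-c|+f_{a,b}(x)$. Here $X^*\subseteq[1,\infty)$, because $ab,c\ge1$. For $x>1$ with $x\ne ab$, we have $|f_{a,b}'(x)|=1/\max\{b,\sqrt x\}<1$. Thus $f$ strictly decreases on $[1,c]$ and strictly increases on $[c,\infty)$. So $X^*=\{c\}$, and \eqref{pairs} gives the minimizers. \qed

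\end{document}
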